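# The Running Time of Practical Schemes for Counting Linear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relaxation TPA of Talvitie and Koivisto approximately counts the linear extensions of partial orders with hundreds of elements. Its accuracy is guaranteed, but its running time is not: the underlying exact sampler, coupling from the past for the continuous relocation chain, has only been known to stop in finite expected time. We prove that the scheme is fully polynomial on every partial order, and we determine its worst-case number of transitions up to logarithmic factors. On $n$ elements and height $h\ge 3$, a sample takes $O(hn^3\log^2 n)$ expected transitions, and $\Omega(hn^3)$ can be necessary. Every partial order of bounded width needs $\Omega(n^4)$ transitions, whereas sparse random orders need only $O(n\log^5 n)$. The same method bounds Huber's Gibbs sampler on all partial orders, and shows that the worst-case mixing time of the insertion chain is $n^4$ up to logarithmic factors.

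## 1. Introduction

A sampler based on coupling from the past detects by itself when it has run long enough. An approximation scheme built on such a sampler can therefore guarantee its accuracy even if nobody can bound its running time. This has allowed practical algorithms for hard counting problems to run ahead of their analysis. It also leaves the user without any assurance that the next input will not take exponential time.

We study this situation for the number $\ell(P)$ of linear extensions of a partial order $P$ on $n$ elements. Computing $\ell(P)$ is #P-complete (Brightwell & Winkler, 1991), but there is a fully polynomial randomized approximation scheme, or *fpras* (Dyer, Frieze, & Kannan, 1991). A random linear extension can be generated exactly in expected time $O(n^3\log n)$ (Huber, 2006), and approximately in time $O(n^2\log n)$ (Wang, 2026).

The implementations of Talvitie and Koivisto (2024) rely on other samplers. Their most scalable scheme, the *Relaxation TPA* (see also Talvitie, Kangas, Niinimäki, & Koivisto, 2018), combines the Tootsie Pop Algorithm (Huber & Schott, 2010; Banks et al., 2018) with the *continuous relocation chain*. The scheme scales polynomially in their experiments, but their termination proof gives only a bound of the form $n^{O(n)}$. They ask for classes of instances that admit analytic bounds, and for a description of the hardest instances. Their telescoping product schemes use a Gibbs sampler whose running time has been bounded only for orders of height two (Huber, 2014). We thus ask: *Do the schemes used in practice run in polynomial time, and which features of the input make them fast or slow?*

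Known mixing results do not settle this. If $P$ is a linear order, the mixing time of the Gibbs sampler is known (Randall & Winkler, 2005; Caputo, Labbé, & Lacoin, 2020), and the relocation chain is an energy exchange model whose spectral gap was bounded by Sasada (2015). The bounds for Gibbs sampling in general convex bodies (Narayanan & Srivastava, 2022; Laddha & Vempala, 2023) are polynomials of high degree, and they do not distinguish easy orders from hard ones.

We will show that the Relaxation TPA, as it stands, is an fpras. Let the *load* of an element $a$ be the number of pairs $(b,c)$ with $b\preceq a\preceq c$, and let $\Lambda$ be the largest total load of a linearly ordered subset. Our main result is that an exact sample takes $O(n\Lambda\log^2 n)$ expected transitions, in every state space that the scheme visits. Table 1 lists the consequences and the corresponding lower bounds.

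| Partial orders | Upper bound | Lower bound |
|---|---|---|
| All | $O(n^4\log^2 n)$ | $\Omega(n^4)$ for every order of bounded width |
| Height at most $h$, $3\le h\le n$ | $O(hn^3\log^2 n)$ | $\Omega(hn^3)$ in the worst case |
| Height two | $O(n^2\log^2 n)$ | $\Omega(n^2/\log n)$ in the worst case |
| Rooted forests | $O(n\Lambda\log^2 n)$ | $\Omega(n\Lambda/\log n)$ for every such forest |
| Random DAGs of fixed average degree | $O(n\log^5 n)$ with high probability | $n$ (trivial) |

Table 1: Expected number of transitions of the relocation chain per exact sample. The upper bounds hold for arbitrary slacks (Section 2.1), the lower bounds for zero slacks.

The argument has three parts. First, in Section 3, we prove an entropy inequality. We start from the reflected paths and the optimal transport argument that Wang (2026) used for a different Markov chain, and extend them to constraints with slack. A move along such a path shifts many coordinates. Our key observation is that making these shifts in the *reverse* order gives a sequence of legal relocations, by a map that preserves volume and whose multiplicity is at most the load. Second, in Section 4, we turn the inequality into bounds on the coupling time. Here monotonicity lets us handle states in which acceptance probabilities are arbitrarily small, including the two initial states of the algorithm. Third, in Section 5, we prove lower bounds. They show in particular that the sampler is slow on every order with few linear extensions.

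Section 2 fixes the notation, and Section 6 derives the bounds for counting. Section 7 discusses what remains open.

## 2. Preliminaries

This section collects the definitions and known facts that we need. Throughout, $n\ge2$. Arithmetic on reals and drawing a uniform number from $[0,1]$ have unit cost.

### 2.1 Partial Orders and Constrained Hypercubes

Let $P=(V,\prec)$ be a poset with $|V|=n$. Its *height* $h$ is the largest size of a linearly ordered subset, and its *width* is the largest size of a set of pairwise incomparable elements. Put
$$d^-(a):=|\{b:b\preceq a\}|,\qquad d^+(a):=|\{b:b\succeq a\}|,\qquad c(a):=d^-(a)\,d^+(a),$$
$$\Gamma:=\max_a c(a),\qquad \Lambda:=\max_{a_1\prec\cdots\prec a_k}\ \sum_{j=1}^k c(a_j).$$
If every element is comparable with at most $\Delta$ others, then $\Gamma\le(\Delta+2)^2/4\le n^2$ and $\Lambda\le h\Gamma$. For height two, $\Gamma\le\Delta+1$.

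Given a *slack* $s_{ab}\in[0,1]$ for each pair $a\prec b$, the *constrained hypercube* is
$$\Omega:=\{x\in[0,1]^V: x_a-x_b\le s_{ab}\text{ whenever }a\prec b\}.$$
It is convex and contains $\mathbf 0$ and $\mathbf 1$. We write $|\Omega|$ for its volume and $\pi$ for the uniform distribution on it. Points are compared coordinatewise.

When all slacks are zero, $\Omega$ is the *order polytope*, and $|\Omega|=\ell(P)/n!$ (Stanley, 1986). Under $\pi$, the order of the coordinates is then a uniform linear extension. It is independent of the sorted values $y_1<\dots<y_n$, which are the order statistics of $n$ independent uniform numbers. In particular,
$$\mathbf{Cov}(y_i,y_j)=\frac{i(n+1-j)}{(n+1)^2(n+2)}\qquad(i\le j).\tag{1}$$

### 2.2 Two Monotone Markov Chains

With the other coordinates of $x\in\Omega$ fixed, $x_a$ can range over the *window* $[l_a(x),r_a(x)]$, where
$$l_a(x):=\max\big(\{0\}\cup\{x_b-s_{ba}:b\prec a\}\big),\qquad r_a(x):=\min\big(\{1\}\cup\{x_b+s_{ab}:b\succ a\}\big).$$
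Let $w_a:=r_a-l_a$. Both endpoints are nondecreasing in $x$ and 1-Lipschitz in the maximum norm.

In a transition we draw $a\in V$ and $u\in[0,1]$ uniformly. The *relocation chain* sets $x_a:=u$ if $u$ is in the window, and otherwise does nothing. The *Gibbs sampler* sets $x_a:=(1-u)l_a(x)+u\,r_a(x)$. Both chains are reversible with respect to $\pi$. Both are also monotone (Huber, 2014; Talvitie & Koivisto, 2024, Proposition 13), which we use in the following form.

**Lemma 1** (Monotonicity). *Let $z\in[l,r]$ and $z'\in[l',r']$, with $z\le z'$, $l\le l'$, and $r\le r'$. Either update rule, applied with the same $u$ in the two windows, preserves the inequality $z\le z'$.*

*Proof.* This is clear for the Gibbs rule. If only the first window accepts $u$, then $u<l'\le z'$. If only the second does, then $u>r\ge z$. □

Let $L_t$ and $R_t$ be copies of a chain that start from $\mathbf 0$ and $\mathbf 1$ and use the same random numbers. They enclose every other such copy. For the relocation chain, let $\tau:=\min\{t:L_t=R_t\}$ be the *coupling time*. Monotone coupling from the past (CFTP) returns an exact sample from $\pi$, and on expectation it simulates between $\mathbf E\tau$ and $4\,\mathbf E\tau$ transitions of this pair. Moreover, $\Pr(\tau>jt)\le\Pr(\tau>t)^j$ (Propp & Wilson, 1996).

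### 2.3 Entropy and Transport

A *density* will be a bounded function $f\ge0$ on $\Omega$ with $\mathbf E_\pi f=1$. Its entropy is $H(f):=\mathbf E_\pi[f\ln f]$. By Pinsker's inequality, the variational distance between $f\pi$ and $\pi$ is at most $\sqrt{H(f)/2}$. The next elementary bounds are verified in Appendix A.1.

**Lemma 2** (Entropy and square roots). *Let $\varphi(z):=z\ln z-z+1$ and $\ln_+z:=\max\{0,\ln z\}$. For all $z\ge0$,*
$$(\sqrt z-1)^2\le\varphi(z)\le(2+\ln_+z)(\sqrt z-1)^2 .$$

The distributional Hessian of a convex function is a positive semidefinite matrix of measures. We call the density of its absolutely continuous part the *Hessian*. The following is due to Brenier (1991) and McCann (1997, Theorem 4.4).

**Theorem 3** (Monotone transport). *For every density $f$ there is a convex function $\Psi:\mathbb R^V\to\mathbb R$ such that $\nabla\Psi\in\Omega$ almost everywhere, $\nabla\Psi$ maps $f\pi$ to $\pi$, and the Hessian $A$ of $\Psi$ satisfies $\det A=f$ almost everywhere on $\{f>0\}$.*

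To obtain the first property on all of $\mathbb R^V$, one replaces Brenier's potential by the supremum of its affine minorants with slope in $\Omega$.

## 3. An Entropy Inequality for Constrained Hypercubes

We bound the entropy of a density by the amount it varies under single-coordinate moves. Section 3.1 decomposes the space into paths, and Section 3.2 bounds the entropy by the variation along these paths. For zero slacks, Lemmas 4 and 5 are due to Wang (2026), whose proof we adapt. Section 3.3 replaces the paths by relocations.

### 3.1 Push Paths

A *marked point* is a pair $(x,a)\in\Omega\times V$. Let $G$ be the countable additive group generated by $1$ and the slacks. Call $(x,a)$ *regular* if no unmarked coordinate, and no difference of two unmarked coordinates, belongs to $G$. Almost all marked points are regular, and we consider only those.

At a regular point, the minimum defining $r_a(x)$ is attained by a unique term. If this term is $x_b+s_{ab}$, we call $b$ the *upper blocker* of $a$. The *lower blocker* is defined in the same way from $l_a(x)$.

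Letting $x_a$ run through its window gives a *segment* of marked points. Suppose $a$ has an upper blocker $b$. At the upper end of the segment we have $x_a=x_b+s_{ab}$, and there we pass the mark to $b$. The new marked point is regular, since the unmarked values have not changed modulo $G$. It is the lower end of its own segment, and the lower blocker of $b$ is $a$. The same holds with the directions reversed.

The segments therefore link up into disjoint *push paths*. A path $\gamma$ has marks $a_1\prec\dots\prec a_k$. It starts with $x_{a_1}=0$, ends with $x_{a_k}=1$, and never decreases a coordinate. Its length is
$$|\gamma|=1+\sum_{j<k}s_{a_ja_{j+1}}\in[1,n].$$

Identify a path with its starting point $(z,a_1)$. Let $\nu$ be the Lebesgue measure in the $n-1$ unmarked coordinates of $z$, summed over $a_1$ and divided by $|\Omega|$. Integrals over a path are taken with respect to arc length.

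**Lemma 4** (Path decomposition). *For every nonnegative or integrable function $F$ of a marked point,*
$$\sum_a\mathbf E_\pi F(x,a)=\int\nu(d\gamma)\int_\gamma F.$$

*Proof.* Fix the sequence of marks and an index $i$. The point $x$ on the $i$th segment with marked value $u$ has $x_{a_j}=z_{a_{j+1}}+s_{a_ja_{j+1}}$ for $j<i$ and $x_{a_i}=u$, and it agrees with $z$ elsewhere. Thus $x$ is obtained from $u$ and the unmarked coordinates of $z$ by a permutation and a translation, which preserve volume. Every regular marked point lies on exactly one segment of one path. Summing over the sequences and over $i$ proves the claim. □

### 3.2 Entropy Along Paths

Write $\bar f_\gamma$ for the mean of $f$ on $\gamma$. Put
$$H_\gamma(f):=\int_\gamma f\ln(f/\bar f_\gamma)=\int_\gamma\bar f_\gamma\,\varphi(f/\bar f_\gamma),$$
with $H_\gamma(f):=0$ if $\bar f_\gamma=0$.

**Lemma 5** (Factorization). *Every density $f$ satisfies $H(f)\le\int H_\gamma(f)\,\nu(d\gamma)$.*

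*Proof.* Take $\Psi$ and $A$ from Theorem 3, and let $k(x,a):=A_{aa}(x)$. We claim that
$$\int_\gamma k\le|\gamma|\qquad\text{for almost every }\gamma.\tag{2}$$

Suppose first that $\Psi$ is smooth, and follow $\xi(x,a):=\partial_a\Psi(x)-x_a$ along $\gamma$. On each segment its derivative is $k-1$. Since $\nabla\Psi\in\Omega$, we have $\xi\ge0$ at the start and $\xi\le0$ at the end. When the mark passes from $a$ to $b$, the function $\xi$ jumps by $\partial_b\Psi-\partial_a\Psi+s_{ab}\ge0$. Hence $\int_\gamma(k-1)\le0$.

In general, convolve $\Psi$ with a smooth probability kernel of vanishing radius. The gradient stays in the convex set $\Omega$. The second derivative in direction $a$ is at least the convolution of $A_{aa}$, which converges to $A_{aa}$ almost everywhere. By Lemma 4, the convergence holds almost everywhere on almost every path. Fatou's lemma now gives (2).

By Hadamard's inequality, $f=\det A\le\prod_aA_{aa}$ almost everywhere on $\{f>0\}$. Applying $\ln z\le z-1$ with $z=k\bar f_\gamma/f$, we get
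$$f\ln f\le\sum_a\Big(f\ln(f/\bar f_\gamma)+k\bar f_\gamma-f\Big),$$
where $k$ and $\gamma$ refer to the marked point $(x,a)$. This also holds where $f=0$. Take expectations and apply Lemma 4. By (2), the integral of $k\bar f_\gamma-f$ over $\gamma$ is at most zero. □

### 3.3 From Paths to Relocations

Let $x^{a,u}$ be $x$ with $x_a$ replaced by $u$. For a bounded function $g$, define
$$D(g):=\sum_a\mathbf E_\pi\int_{l_a}^{r_a}\big(g(x)-g(x^{a,u})\big)^2du,\qquad D^*(g):=\sum_a\mathbf E_\pi\,\frac1{w_a}\int_{l_a}^{r_a}\big(g(x)-g(x^{a,u})\big)^2du,$$
$$S(g):=\int\nu(d\gamma)\,\frac1{|\gamma|}\int_\gamma\int_\gamma\big(g(p)-g(q)\big)^2\,dp\,dq .$$
The first two quantities measure variation under the relocation chain and the Gibbs sampler. The third measures variation along push paths.

Neither chain can follow a push path, because the mark changes only on a null set. We instead move the last marked element first, so that it makes room for its predecessor.

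**Lemma 6** (Reverse routing). *We have $S(g)\le\Lambda D(g)$ and $S(g)\le3\Gamma D^*(g)$.*

*Proof.* By symmetry, we may restrict $S$ to pairs with $p$ before $q$, and $D$ and $D^*$ to upward moves. This halves all three quantities.

*The route.* Let $p=(x,a_1)$ and $q=(y,a_k)$, and let $a_1\prec\dots\prec a_k$ be the marks from $p$ to $q$. Then $x\le y$, the two points agree outside these elements, and
$$y_{a_j}=x_{a_{j+1}}+s_{a_ja_{j+1}}\qquad(j<k).\tag{3}$$
Put $u:=y_{a_k}$. By Lemma 4, for fixed marks the measure $\nu(d\gamma)\,dp\,dq$ equals $\pi(dx)\,du$. We will use the following fact: while the path has mark $a_j$, the successors of $a_j$ still have their values in $x$, and its predecessors already have their values in $y$.

Let $z^j$ agree with $x$ on $a_1,\dots,a_j$ and with $y$ elsewhere, so that $z^k=x$ and $z^0=y$. *Step $j$* goes from $z^j$ to $z^{j-1}$ by raising coordinate $a_j$ to $y_{a_j}$. We have $y_{a_j}\le r_{a_j}(x)\le r_{a_j}(z^j)$. By downward induction on $j$, every step is a legal relocation. Let $\delta_j:=g(z^j)-g(z^{j-1})$.

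*The multiplicity.* Step $j$ is specified by the element $a_j$ and the $n+1$ numbers $(z^j,y_{a_j})$. For fixed marks, (3) shows that these numbers are obtained from $(x,u)$ by a permutation and a translation. So the map from pairs to steps preserves measure.

We claim that the step, together with $a_1$ and $a_k$, determines all the marks.

- For $i<j$, the upper blocker of $a_i$ in $x$ is $a_{i+1}$. It remains the unique upper blocker in $z^j$, because $z^j\ge x$ with equality at $a_{i+1}$. Following upper blockers in $z^j$ from $a_1$ thus recovers $a_1,\dots,a_j$.
- For $i\ge j$, the lower blocker of $a_{i+1}$ in $y$ is $a_i$. It remains the unique lower blocker in $z^{j-1}$, because $z^{j-1}\le y$ with equality at $a_i$. Following lower blockers in $z^{j-1}$ from $a_k$ thus recovers $a_k,\dots,a_j$.

The marks and the step determine $(x,u)$. Since $a_1\preceq a_j\preceq a_k$, a given relocation of an element $a$ is used by at most $d^-(a)d^+(a)=c(a)$ pairs.

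*The first bound.* By the Cauchy–Schwarz inequality,
$$\big(g(x)-g(y)\big)^2\le\Big(\sum_jc(a_j)\Big)\sum_j\frac{\delta_j^2}{c(a_j)}\le\Lambda\sum_j\frac{\delta_j^2}{c(a_j)}.$$
Integrate over the pairs, using $|\gamma|\ge1$ and the multiplicity bound. This gives $S(g)\le\Lambda D(g)$.

*The second bound.* Let $\lambda_j$ be the length of the whole segment of $\gamma$ marked $a_j$, and put $\lambda_0=\lambda_{k+1}=0$. Let $W_j:=w_{a_j}(z^j)$. For $j<k$, equation (3) gives
$$r_{a_j}(z^j)\le y_{a_{j+1}}+s_{a_ja_{j+1}}=y_{a_j}+(y_{a_{j+1}}-x_{a_{j+1}}).$$
So the window extends at most $\lambda_{j+1}$ above the segment. For $j=k$ the two upper ends coincide. Likewise, for $j>1$,
$$l_{a_j}(z^j)\ge x_{a_{j-1}}-s_{a_{j-1}a_j}=x_{a_j}-(y_{a_{j-1}}-x_{a_{j-1}}).$$
So the window extends at most $\lambda_{j-1}$ below the segment, and for $j=1$ the lower ends coincide. Hence $W_j\le\lambda_{j-1}+\lambda_j+\lambda_{j+1}$, and $\sum_jW_j\le3|\gamma|$. Cauchy–Schwarz now yields
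$$\frac{(g(x)-g(y))^2}{|\gamma|}\le3\sum_j\frac{\delta_j^2}{W_j}.$$
Integrating, with multiplicity at most $\Gamma$, gives $S(g)\le3\Gamma D^*(g)$. □

Entropy cannot be bounded by $D(\sqrt f)$ alone, as a very narrow peak shows. We account for peaks by the quantity
$$B(f):=\int\operatorname*{ess\,sup}_\gamma f\;\nu(d\gamma).$$

**Theorem 7** (Entropy inequality). *For every density $f$ and every $N\ge1$,*
$$H(f)\le(2+\ln N)\min\big\{\Lambda D(\sqrt f),\,3\Gamma D^*(\sqrt f)\big\}+\frac{nB(f)}N .$$

*Proof.* Let $g:=\sqrt f$. Fix a path on which $f$ has mean $m>0$ and essential supremum $M$. For $z=f/m$ we have $\ln_+z\le\ln N+M/(mN)$, and for $z\ge1$ we have $(\sqrt z-1)^2\le z$. Lemma 2 therefore gives
$$m\,\varphi(f/m)\le(2+\ln N)(g-\sqrt m)^2+\frac{fM}{mN}.$$
The last term integrates to $|\gamma|M/N\le nM/N$. Let $\bar g\le\sqrt m$ be the mean of $g$ on the path. Then
$$\int_\gamma(g-\sqrt m)^2=2|\gamma|(m-\bar g\sqrt m)\le2|\gamma|(m-\bar g^2)=\frac1{|\gamma|}\int_\gamma\int_\gamma\big(g(p)-g(q)\big)^2dp\,dq.$$
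Integrate over the paths and apply Lemmas 5 and 6. □

*Remark 1.* Routing the moves of one chain through another, and paying a logarithmic factor to pass from variance to entropy, are familiar from finite chains (Diaconis & Saloff-Coste, 1993, 1996).

## 4. Upper Bounds for the Samplers

We first prove convergence from a small corner of the hypercube (Section 4.1). We then pass to the extreme states and to exact coupling, for the relocation chain in Section 4.2 and for the Gibbs sampler in Section 4.3. Section 4.4 treats the discrete insertion chain.

### 4.1 Convergence from a Corner

To use Theorem 7 at every step, we must keep $B(f)$ polynomially bounded. For this we use that a monotone reversible chain preserves monotone densities, an idea also used by Peres and Winkler (2013).

**Proposition 8.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, and let $X_0$ be uniform on $\Omega_\eta:=\Omega\cap[0,\eta]^V$. Put $M:=\Lambda$ for the relocation chain and $M:=3\Gamma$ for the Gibbs sampler. For all $t\ge CnM\ln^2(n/\eta)$, the law of $X_t$ is within variational distance $\eta$ of $\pi$.*

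*Proof.* Let $K$ be the transition operator. By reversibility, the density of $X_t$ is $f_t=K^tf_0$. Since $\eta\Omega\subseteq\Omega_\eta$, we have $H(f_0)\le n\ln(1/\eta)$.

We first show that $B(f_t)\le n^2/\eta$ for all $t$. Run a second chain $Y_t$ from $Y_0=X_0$, with the same random numbers but with every window intersected with $[0,\eta]$. This chain remains uniform on $\Omega_\eta$, and $Y_t\le X_t$ by Lemma 1. For $0<\zeta<\eta$, shrinking $\Omega_\eta$ towards its point $\eta\mathbf 1$ by the factor $1-\zeta/\eta$ gives a subset in which all coordinates are at least $\zeta$. Hence
$$\Pr(X_{t,a}\le\zeta)\le\Pr(Y_{t,a}\le\zeta)\le1-(1-\zeta/\eta)^n\le n\zeta/\eta .$$

The function $f_0$ is nonincreasing, and by Lemma 1 so is $K^tf_0$. The essential supremum of $f_t$ on a path is therefore the limit, as $\zeta\to0$, of its mean over the initial piece of length $\zeta$. On that piece the marked coordinate is at most $\zeta$. By Fatou's lemma and Lemma 4,
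$$B(f_t)\le\liminf_{\zeta\to0}\frac1\zeta\sum_a\Pr(X_{t,a}\le\zeta)\le n^2/\eta .$$

Next we bound the entropy lost in one transition. Let $E_a$ and $\mathbf{Var}_a$ denote the mean and variance over the window of $a$. Put $\alpha_a:=w_a$ for the relocation chain and $\alpha_a:=1$ for the Gibbs sampler. Then $\alpha_a$ does not depend on $x_a$, and
$$Kf=\frac1n\sum_a\big(\alpha_aE_af+(1-\alpha_a)f\big).$$
By the convexity of $z\ln z$ and Lemma 2,
$$H(f)-H(Kf)\ge\frac1n\sum_a\mathbf E_\pi\Big[\alpha_a\,(E_af)\,\varphi\Big(\frac f{E_af}\Big)\Big]\ge\frac1n\sum_a\mathbf E_\pi\big[\alpha_a\mathbf{Var}_a\sqrt f\,\big].\tag{4}$$
The right side equals $D(\sqrt f)/(2n)$ for the relocation chain and $D^*(\sqrt f)/(2n)$ for the Gibbs sampler.

Apply Theorem 7 with $N:=(n/\eta)^3$, so that its last term is at most $\eta^2$. We obtain
$$H(f_{t+1})-\eta^2\le\Big(1-\frac1{2nM(2+\ln N)}\Big)\big(H(f_t)-\eta^2\big).$$
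Thus $H(f_t)\le2\eta^2$ for the stated $t$, and Pinsker's inequality completes the proof. □

The map $x\mapsto\mathbf 1-x$ reverses the order and preserves $\Gamma$ and $\Lambda$. So the same result holds for the corner at $\mathbf 1$.

### 4.2 The Relocation Chain

We can now prove the main result. The remaining idea is that the two bounding chains take their coordinates from a common list of well separated numbers. Once they are close enough, they must be equal.

**Theorem 9** (Coupling time). *On every constrained hypercube, the relocation chain satisfies $\mathbf E\tau=O(n\Lambda\log^2n)$, with a constant independent of the slacks. In particular, monotone CFTP returns an exact sample after $O(hn^3\log^2n)$ expected transitions.*

*Proof.* Let $\eta:=n^{-b}$ for a constant $b\ge1$ chosen below, and let $t:=\lceil Cn\Lambda\ln^2(n/\eta)\rceil$. Run the chain $X$ of Proposition 8 with the same random numbers as $L$ and $R$.

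As long as $X$ and $L$ accept the same proposals, they differ by at most $\eta$ in each coordinate. Their window endpoints then differ by at most $\eta$, so their next decisions differ with probability at most $2\eta$. Consequently,
$$\mathbf EL_{t,a}\ge\mathbf EX_{t,a}-\eta-2t\eta\ge\mathbf E_\pi x_a-4t\eta .$$
Together with the symmetric bound for $R_t$, this gives $\mathbf E\|R_t-L_t\|_1\le8nt\eta$.

All coordinates of $L_t$ and $R_t$ belong to the list $0,1,u_1,\dots,u_t$, where $u_1,\dots,u_t$ are the proposed values. Two entries of this list are within distance $\zeta:=1/(16t^2)$ with probability at most $4t^2\zeta=1/4$. If no two are, then $L_t\ne R_t$ implies $\|R_t-L_t\|_1\ge\zeta$. By Markov's inequality,
$$\Pr(\tau>t)\le\tfrac14+128\,nt^3\eta .$$
Since $t=O(b^2n^4\ln^2n)$, a sufficiently large absolute constant $b$ makes this at most $1/2$ for all $n\ge2$. Hence $\mathbf E\tau\le2t$. □

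### 4.3 The Gibbs Sampler

A Gibbs transition does not increase the maximum-norm distance between two copies. For $t\ge3Cn\Gamma\ln^2(n/\eta)$, Proposition 8 thus gives $\mathbf EL_{t,a}\ge\mathbf E_\pi x_a-2\eta$. By symmetry,
$$\mathbf E\|R_t-L_t\|_1\le4n\eta.\tag{5}$$

The two copies need not become equal, so we finish with a step in the spirit of one-shot coupling (Roberts & Rosenthal, 2002). Divide $[0,1]$ into $q:=16n^2$ equal intervals. A *local sweep* visits the elements in turn. For each $a$ it draws a uniform $u$, proposes the point at relative position $u$ in the interval containing $x_a$, and accepts if the proposal is in the window.

The proposal is symmetric, so the sweep preserves $\pi$. It is also monotone: values in different intervals stay in those intervals, and Lemma 1 applies to values in the same interval.

**Theorem 10** (Gibbs sampler). *On every constrained hypercube, $O(n\Gamma\log^2n)$ Gibbs transitions followed by one local sweep couple all states with probability at least $1/2$. Hence CFTP over such blocks returns an exact sample after $O(n\Gamma\log^2n)$ expected transitions, which is $O(n^3\log^2n)$.*

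*Proof.* Put $\zeta:=1/(16nq)$ and $\eta:=\zeta/(16n)$, and take the least $t$ allowed in (5). Let $Z\sim\pi$ be the state at time $t$ of a stationary copy, so that $L_t\le Z\le R_t$. Consider the following events.

(i) *The grid cube of side $1/q$ containing $Z$ lies in $\Omega$.* Assigning consecutive intervals along a linear extension shows that $\Omega$ contains a cube of side $1/n$. Shrink $\Omega$ towards the center of this cube by the factor $1-2n/q$. By convexity, (i) holds for every point of the shrunken set. So (i) fails with probability at most $2n^2/q=1/8$.

(ii) *The point $Z$ is farther than $\zeta$ from the boundary of its grid cube.* Given (i), $Z$ is uniform in that cube, so this fails with probability at most $2nq\zeta=1/8$.

(iii) *We have $\|R_t-L_t\|_1\le\zeta$.* By (5), this fails with probability at most $1/4$.

If all three hold, then $L_t$ and $R_t$ lie in one grid cube inside $\Omega$. They receive and accept the same proposals in the sweep, and so become equal. □

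*Remark 2.* If the slacks are zero and only a linear extension is wanted, one may omit the sweep and stop when the intervals $[L_{t,a},R_{t,a}]$ are pairwise disjoint. Two coordinates of $Z$ are within $2\sqrt\eta$ with probability $O(n^2\sqrt\eta)$. By (5), the stopping rule therefore fails with probability $O(n^2\sqrt\eta)$. Summing over the doublings of $t$ gives the same expected bound. For height two this bound is $O((\Delta+1)\,n\log^2n)$, to be compared with the running time $O(\Delta^2n\log n)$ proved by Huber (2014).

### 4.4 The Insertion Chain

The *insertion chain* on linear extensions draws an element and a position uniformly at random. It moves the element to that position if the result is a linear extension. Bubley and Dyer (1999) placed its worst-case mixing time between $\Omega(n^2)$ and $O(n^5\log^2n)$. It is the discrete counterpart of the relocation chain, and Theorem 7 applies to it as well; see Appendix A.2.

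**Theorem 11** (Insertion chain). *The insertion chain has mixing time $O(n\Lambda\log^2n)$, which is $O(n^4\log^2n)$. On two parallel linear orders of $n/2$ elements each, its mixing time is $\Omega(n^4)$.*

## 5. Hard Instances

We turn to lower bounds for the relocation chain. After a general lemma, we give two separate causes of slow coupling: having few linear extensions (Section 5.1), and having single elements that separate large sets (Section 5.2).

**Lemma 12** (Test functions). *Let $F$ be square integrable and nonconstant. Let $X_0\sim\pi$, and put $J:=\mathbf E\big(F(X_1)-F(X_0)\big)^2$. Then $\mathbf E\tau\ge\mathbf{Var}_\pi(F)/(8J)$. For $F=\sum_a\theta_ax_a$, we have $J=\frac1{6n}\sum_a\theta_a^2\,\mathbf E_\pi w_a^3$.*

*Proof.* By reversibility, and because $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, we have $\mathbf E(F(X_t)-F(X_0))^2\le tJ$. Start a second copy from an independent point $X_0'\sim\pi$, using the same random numbers. The event $\{\tau\le t\}$ is independent of both initial points and implies $X_t=X_t'$. Hence
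$$2\,\mathbf{Var}_\pi(F)\Pr(\tau\le t)=\mathbf E\big[(F(X_0)-F(X'_0))^2;\ \tau\le t\big]\le4tJ .$$
For $t=\lfloor\mathbf{Var}_\pi(F)/(4J)\rfloor$ we get $\Pr(\tau\ge t+1)\ge1/2$, which proves the first claim.

For the second claim, a proposal for $a$ is accepted with probability $w_a$. The old and new values are then independent and uniform on the window, so their mean squared difference is $w_a^2/6$. □

### 5.1 Orders with Few Linear Extensions

**Theorem 13** (A lower bound for every poset). *On the order polytope of any poset $P$,*
$$\mathbf E\tau\ge\frac n{1200}\Big(\frac{n!}{\ell(P)}\Big)^{3/n}.$$
*In particular, $\mathbf E\tau=\Omega(n^4/W^3)$ for every poset of width $W$.*

*Proof.* All moments are under $\pi$. Let $\bar w_a:=\mathbf Ew_a$. For $a\prec b$ we have $\mathbf Er_a\le\mathbf Ex_b$, so the box $\prod_a[\mathbf Ex_a,\mathbf Er_a]$ lies in $\Omega$; a similar box bound underlies the entropy estimates of Kahn and Kim (1995). The sides of the box are $\bar w_a/2$, whence
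$$\prod_a\bar w_a\le2^n|\Omega|.$$
Since $w_a$ is concave and nonnegative on a convex body, the inequality of Berwald (1947) gives $\mathbf Ew_a^3\le6\bar w_a^3$.

Let $T:=\sum_ax_a$ and $\kappa_a:=\mathbf{Cov}(x_a,T)$. We have $\mathbf{Var}(T)=n/12$. Summing (1) over $j$ gives
$$\mathbf{Cov}(y_i,T)=\frac{i(n+1-i)}{2(n+1)(n+2)}=\tfrac12\,\mathbf E[y_i(1-y_i)].$$
As the rank of $a$ is independent of the sorted values, $\kappa_a=\frac12\mathbf E[x_a(1-x_a)]$. By Jensen's inequality,
$$\frac1n\sum_a\ln\kappa_a\ge\int_0^1\ln\frac{u(1-u)}2\,du=-2-\ln2 .$$

Take $F:=\sum_a\kappa_a\bar w_a^{-3}x_a$, and put $Q:=\sum_a\kappa_a^2\bar w_a^{-3}$. Then $J\le Q/n$. Also $\mathbf{Cov}(F,T)=Q$, so $\mathbf{Var}(F)\ge12Q^2/n$. By Lemma 12 and the inequality of arithmetic and geometric means,
$$\mathbf E\tau\ge\tfrac32\,Q\ge\tfrac32\,n\cdot\frac1{4\mathrm e^4}\cdot\frac{|\Omega|^{-3/n}}8\ge\frac n{1200}\,|\Omega|^{-3/n}.$$

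Finally, $\ell(P)\le W^n$, because each next element of a linear extension is one of at most $W$ minimal elements. Together with $n!\ge(n/\mathrm e)^n$, this gives the last claim. □

Thus the orders of bounded width, which dynamic programming counts exactly in polynomial time, are all worst cases for the sampler up to logarithmic factors.

### 5.2 Bottleneck Elements

Small height does not by itself make the sampler fast.

**Theorem 14** (Hard instances of every height). *For all $3\le h\le n$, there is a series-parallel poset with $n$ elements and height at most $h$ on whose order polytope $\mathbf E\tau=\Omega(hn^3)$.*

*Proof.* Let $k:=\lfloor(h+1)/2\rfloor$ and $d:=\lfloor(n+1)/k\rfloor-1$. Compose in series $k$ sets of $d$ incomparable elements, with a single *separator* element between consecutive sets. This uses $m:=k(d+1)-1\ge n/2$ elements and has height $2k-1$. Add $n-m$ isolated elements.

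Let $F$ be the sum of the coordinates of the $k-1$ separators. The $i$th separator always has rank $i(m+1)/k$ among the $m$ elements. By (1),
$$\mathbf{Var}(F)=\frac1{m+2}\sum_{i,j=1}^{k-1}\frac{\min\{i,j\}}k\Big(1-\frac{\max\{i,j\}}k\Big)=\frac{k^2-1}{12(m+2)}.$$
The window of a separator consists of two consecutive spacings. Its length has the Beta$(2,m-1)$ distribution, with third moment $24/((m+1)(m+2)(m+3))$. Therefore
$$J=\frac{4(k-1)}{n(m+1)(m+2)(m+3)},$$
and Lemma 12 gives $\mathbf E\tau\ge knm^2/384$. □

Call $P$ a *rooted forest* if the successors of each element are linearly ordered. On this class, $\Lambda$ determines the running time of every instance up to logarithmic factors. The proof is in Appendix A.3.

**Proposition 15** (Rooted forests). *On the order polytope of every rooted forest, $\mathbf E\tau=\Omega(n\Lambda/\log n)$.*

A star with one maximal element has $\Lambda=n+2$. This gives the lower bound for height two in Table 1.

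## 6. The Running Time of the Relaxation TPA

We now account for the whole counting scheme, first in the worst case (Section 6.1) and then on the two random benchmark classes of Talvitie and Koivisto (Section 6.2).

The scheme finds, by polynomial-time heuristics, a relaxation $P'$ of $P$ for which $\ell(P')$ is known. It then estimates $\rho:=\ln(\ell(P')/\ell(P))$ from exact samples of sets $S_\beta$, for adaptively chosen $\beta\in[0,1]$. The set $S_\beta$ is the constrained hypercube over $P$ with slack $0$ on the pairs ordered in $P'$ and slack $\beta$ on the other pairs ordered in $P$.

For $0<\varepsilon\le1$ and $0<\delta\le1/2$, the output is within a factor $1+\varepsilon$ of $\ell(P)$ with probability at least $1-\delta$. The basic TPA, which we analyze, draws on expectation
$$\Theta\big((1+\rho)^2\varepsilon^{-2}\log\delta^{-1}\big)\tag{6}$$
samples (Banks et al., 2018; Talvitie & Koivisto, 2024, Sections 5.1 and 5.3).

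### 6.1 Worst-Case Bounds

**Theorem 16** (The scheme is fully polynomial). *For every poset and every choice of the relaxation, the Relaxation TPA makes on expectation*
$$O\big((1+\rho)^2\,n\Lambda\log^2n\;\varepsilon^{-2}\log\delta^{-1}\big)$$
*transitions, each taking $O(1+\Delta)$ operations. This number is $O(hn^5\log^4n\;\varepsilon^{-2}\log\delta^{-1})$. With the sampler of Theorem 10, the factor $\Lambda$ is replaced by $\Gamma$, and the factor $h$ disappears.*

*Proof.* Each call to the sampler uses fresh randomness, and Theorems 9 and 10 bound its expected cost uniformly in $\beta$. We may therefore multiply that bound by (6).

To bound $\rho$, give an element the interval $[(i-1)/h,\,i/h]$ if the longest increasing sequence ending at it has $i$ elements. The product of these intervals lies in the order polytope. Hence $\ell(P)\ge n!\,h^{-n}$, and $\rho\le n\ln h$. □

A lower bound must take the choice of $P'$ into account. We use three properties of the heuristics of Talvitie and Koivisto (2024, Section 5.3):

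(a) They relax the parts of a parallel composition separately.

(b) They leave series-parallel posets unchanged.

(c) They always remove some constraint from a certain fixed poset $P_0$ of height two.

For (c), take a poset whose cover graph is an alternating cycle, long enough to exceed the fixed table size of their exact counter.

**Theorem 17** (The bound is nearly tight). *Suppose the relaxation is chosen by a method with properties (a)–(c). For all sufficiently large $n$ and all $3\le h\le n$, there is a poset with $n$ elements and height at most $h$ on which the Relaxation TPA makes $\Omega(hn^5\varepsilon^{-2}\log\delta^{-1})$ expected transitions.*

*Proof.* Take the poset of Theorem 14 with $\lfloor n/2\rfloor$ elements and height at most $\min\{h,\lfloor n/2\rfloor\}$. Compose it in parallel with $\Omega(n)$ copies of $P_0$, and with isolated elements to reach size $n$.

A poset is the intersection of its linear extensions, so a proper relaxation has strictly more of them. Each copy of $P_0$ thus contributes at least $\ln(1+1/\ell(P_0))$ to $\rho$. Hence $\rho=\Omega(n)$.

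The first part is not relaxed, so its order polytope is a Cartesian factor of every $S_\beta$. The test function of Theorem 14 then shows that each sample costs $\Omega(hn^3)$ expected transitions. Multiply by (6). □

### 6.2 Random Instances

The poset *AvgDeg*$(k)$ is the transitive closure of a DAG in which each edge $(v_i,v_j)$, $i<j$, is present independently with probability $k/(n-1)$. The poset *Bipartite*$(p)$ is a random poset of height at most two. We prove the following in Appendix A.4.

**Corollary 18** (Benchmark classes). *Let $k$ and $\delta$ be fixed.*

*(i) With probability $1-O(n^{-2})$ over AvgDeg$(k)$, each sample takes $O(n\log^5n)$ expected transitions, and all sampling together takes $O(\varepsilon^{-2}n^3\log^7n)$ expected operations.*

*(ii) On every poset of height at most two, and hence on Bipartite$(p)$, the scheme makes $O(\varepsilon^{-2}n^4\log^2n)$ expected transitions.*

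## 7. Discussion

We have shown that the Relaxation TPA needs no modification to be an fpras. For fixed accuracy, its worst-case number of transitions is $n^6$ up to logarithmic factors. Replacing its sampler by the Gibbs sampler with a local sweep lowers the upper bound to $n^5$, again up to logarithmic factors.

These samplers are not the fastest known in the worst case. Their advantage is that they adapt to the input: whenever each element is comparable with polylogarithmically many others, they produce exact samples in near-linear time. To our knowledge, such a guarantee was previously available for them only for the Gibbs sampler at height two. Our bounds are consistent with the slowdown that Talvitie and Koivisto observed on denser random DAGs, although we have run no experiments. Theorem 13 also suggests a rule for algorithm selection, since the narrow orders that are hardest for the sampler are those that suit dynamic programming.

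Several questions remain. The parameter $\Lambda$ counts every pair of endpoints that could use a relocation, and we do not claim that it is tight for every poset. A bound in terms of the pairs that typically do so could be much smaller. We have proved Theorem 13 only for zero slacks, and we do not know whether $\mathbf E\tau=\Omega(n|\Omega|^{-3/n})$ on every constrained hypercube. Finally, we have not optimized the logarithmic factors, nor analyzed the fixed-precision arithmetic used in implementations.

## Appendix A. Deferred Proofs

Here we give the four proofs postponed from the main text.

### A.1 Proof of Lemma 2

The case $z=0$ is immediate, so write $z=y^2$ with $y>0$. The lower bound follows from $\varphi(y^2)-(y-1)^2=2y\,\varphi(y)\ge0$.

For the upper bound, let
$$\psi(y):=2(y-1)^2-\varphi(y^2)=(3y-1)(y-1)-2y^2\ln y.$$
We have $\psi(1)=0$ and $\psi'(y)=-4\varphi(y)\le0$, so $\psi\ge0$ on $(0,1]$. For $y\ge1$, the inequality $2\ln y\le y-1/y$ gives
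$$\psi(y)+2(y-1)^2\ln y=(3y-1)(y-1)-2(2y-1)\ln y\ge(y-1)\Big(y+\frac1y-2\Big)\ge0.\qquad□$$

### A.2 Proof of Theorem 11

Regard a density $f$ on the linear extensions as a function on the order polytope. This does not change its entropy.

For a chosen element, the insertion chain resamples its position uniformly among the $k$ valid positions with probability $k/n$. Here $k$ depends only on the order of the other elements. The argument for (4) therefore shows that a transition decreases the entropy by at least
$$\frac1{2n}\sum_a\mathbf E_\sigma\,\frac1n\sum_{\sigma'}\big(\sqrt{f(\sigma)}-\sqrt{f(\sigma')}\big)^2,$$
where $\sigma$ is a uniform linear extension and $\sigma'$ ranges over the valid reinsertions of $a$. In $D(\sqrt f)$, each $\sigma'\ne\sigma$ has weight $1/(n+1)$, the mean length of a spacing. So the decrease is at least $D(\sqrt f)/(2n)$.

Along a push path, the set of $n-1$ unmarked values is constant. These values cut the path into $n$ pieces, on each of which $f$ is constant. The order of the starting point determines the orders on all pieces. Under $\nu$, this order is independent of the lengths of the pieces, each of which has mean $1/n$. Bounding the maximum over the pieces by the sum, we get
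$$B(f)\le n\int\nu(d\gamma)\int_\gamma f=n^2.$$

Apply Theorem 7 with $N=16n^3$. The excess of the entropy over $1/16$ contracts by a factor $1-\Omega(1/(n\Lambda\log n))$ in each transition. The initial entropy is at most $\ln n!$. After $O(n\Lambda\log^2n)$ transitions the entropy is at most $1/8$, so the variational distance is at most $1/4$.

For the lower bound, let $F$ count the pairs in which an element of the first linear order comes before an element of the second. This is the Mann–Whitney statistic, with variance $n^2(n+1)/48$. A valid move over $j$ places changes $F$ by $j$ in absolute value. It requires $j$ consecutive neighbors from the other linear order, which has probability at most $2^{1-j}$ for a given position and direction. The mean squared change of $F$ in one transition is thus at most
$$\frac2n\sum_{j\ge1}j^2\,2^{1-j}=\frac{24}n.$$
The relaxation time is therefore $\Omega(n^4)$, and so is the mixing time (Levin & Peres, 2017, Theorem 12.5). □

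### A.3 Proof of Proposition 15

Let $b_1\succ b_2\succ\dots\succ b_k$ be a path from a root to a leaf that attains $\Lambda$. Put $m_j:=d^-(b_j)$, so that $\Lambda=\sum_jj\,m_j$. The numbers $m_j$ decrease strictly. Let $I_i$ be the set of indices $j$ with $2^i\le m_j<2^{i+1}$, and let $Q:=\max_i2^i|I_i|^2$. Every $j\in I_i$ satisfies
$$j\le\sum_{i'\ge i}|I_{i'}|\le4\sqrt Q\,2^{-i/2}.$$
Each $I_i$ therefore contributes at most $8Q$ to $\Lambda$, and $Q=\Omega(\Lambda/\log n)$.

It remains to show that $\mathbf E\tau=\Omega(nQ)$. If $Q=1$, this follows from $\tau\ge n$. Otherwise $Q=m|I|^2$ for some $I=I_i$ and $m=2^i\ge2$. Take $F:=\sum_{j\in I}\ln x_{b_j}$.

Generate a uniform point of the order polytope from the roots downwards. Given $r_a$, the values in the subtree of $a$ form a set of $d^-(a)$ independent uniform numbers in $[0,r_a]$, and $x_a$ is their maximum. The variables $Z_a:=\ln(r_a/x_a)$ are thus independent and exponential, with rates $d^-(a)$. Since $\ln x_{b_j}=-\sum_{j'\le j}Z_{b_{j'}}$, we obtain
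$$\mathbf{Var}(F)\ge\frac1{4m^2}\sum_{j=1}^{|I|}j^2\ge\frac{|I|^3}{12m^2}.$$

For $a=b_j$ with $j\in I$, the variable $\ln(r_a/l_a)$ is a sum of two independent exponentials with rates $m_j$ and $m_j-1$. Both rates are at least $m/2$, so its third moment is at most $192/m^3$. This variable bounds both the probability of accepting a proposal for $a$ and the resulting change in $F$. Hence $J\le192|I|/(nm^3)$, and Lemma 12 gives $\mathbf E\tau=\Omega(nm|I|^2)$. □

### A.4 Proof of Corollary 18

For (i), put $p:=k/(n-1)$ and fix an element $a$. Expose the later vertices in order, and let $Z$ be the number of vertices reached from $a$ so far, including $a$. Each new vertex increases $Z$ by one with conditional probability at most $pZ$. Such an increase multiplies $Z(Z+1)\cdots(Z+m-1)$ by $1+m/Z$. The expectation of this product therefore grows by a factor of at most $1+pm$ per vertex, and
$$\mathbf E\big[d^+(a)^m\big]\le m!\,\mathrm e^{km}.$$

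Take $m:=\lceil3\ln n\rceil$ and $M:=m\,\mathrm e^{k+1}$. Markov's inequality gives $\Pr(d^+(a)\ge M)\le n^{-3}$, and the same holds for $d^-(a)$. With probability at least $1-2n^{-2}$, we thus have $h\le M$, $\Delta\le2M$, $\Lambda\le M^3$, and $\rho\le n\ln M$. The claims follow from Theorems 9 and 16.

For (ii), substitute $\Lambda\le2n$ and $\rho\le n\ln2$ into Theorem 16. □
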